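# A short proof that outbreak size on expanders can be estimated with edge differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected size of an outbreak on a contact network is a basic epidemic metric, and a single contact can change it by a constant fraction of the population. Li, Nguyen and Vullikanti (2024) showed that on spectral expanders it can nevertheless be estimated under edge differential privacy, in polynomial time, up to a factor $1+\eta$ and an additive error $\mathrm{polylog}(n)/\epsilon$. We give a short, self-contained proof of their theorem. The algorithm counts all large components of each sampled graph as one and adds Laplace noise. Its analysis needs one tail bound and one test vector, and imports no theorem about giant components. The same proof gives pure privacy, removes the multiplicative error, and applies to irregular graphs.

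## 1 Introduction

Network models of disease spread are a standard tool in public health, and one of their first uses is to predict how many people will be infected. The network records who has met whom, so a published prediction should not reveal any single edge. Li et al. (2024) posed this problem in the framework of differential privacy (Dwork et al., 2006). Their main result, Theorem 5.8, is a polynomial-time algorithm that is private on every graph and accurate on spectral expanders.

Their proof has several layers. It extends propose-test-release with a noisy binary search, and it bounds the distance to a graph of high local sensitivity using a balanced-cut subroutine. It then invokes two substantial percolation theorems. One gives the component sizes of a percolated expander (Frieze et al., 2004), and the other gives the expansion of its giant component (Diskin and Krivelevich, 2022). We show that none of these ingredients is needed.

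### 1.1 Our Contributions

Call a component *large* if it has more than $k$ vertices, where $k$ is polylogarithmic in $n$. Our proof consists of two observations.

First, suppose we compute the outbreak size as though all large components were joined together. The resulting statistic has global sensitivity at most $4k$ (Section 3), so the Laplace mechanism can release it directly.

Second, a percolated expander very rarely has two large components, so joining them almost never changes anything (Section 4.2). To see this, we count the edges examined when searching one component, the other, and both. The three counts give a vector whose Rayleigh quotient contradicts the spectral gap. We never have to show that a giant component exists.

Together these give an $\epsilon$-edge differentially private algorithm with expected additive error $O(\log(n)/\epsilon)+2/n$ whenever $p\mu\ge 1+\alpha$ (Theorem 4.4). Here $p$ is the transmission probability, $\mu$ is the spectral gap of the Laplacian, and $\alpha>0$ is a constant. The degrees and the number of random sources are arbitrary. The theorem of Li et al. follows as Corollary 4.5.

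### 1.2 Related Work

The closest work is Li et al. (2024), and we know of no other proof of their theorem. We keep the scheme of their Theorem 3.2, which samples subgraphs, averages and adds noise, but we change the statistic being averaged. This also avoids a difficulty with their balanced-cut subroutine (their Lemma 5.2). As stated there, it includes minimum bisection, which is NP-hard (Garey et al., 1976). Later work on privacy in epidemics studies vaccination (Nguyen et al., 2025) and the modeling of transmission in contact networks (Hod et al., 2026).

Replacing a graph statistic by a less sensitive one that agrees with it on well-behaved inputs is an idea of Blocki et al. (2013) and Kasiviswanathan et al. (2013). Without privacy, Alimohammadi et al. (2021) estimate outbreak sizes on expanders by testing whether an infection reaches $k$ vertices.

For uniqueness of the large component, the usual proofs exclude components of intermediate size and treat those of linear size separately; see, e.g., Diskin and Krivelevich (2024). Alon et al. (2004) prove uniqueness at linear size for all $p$ on bounded-degree expanders. At logarithmic size, expansion and supercriticality alone are not enough (Krivelevich et al., 2020).

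The parts of our argument have known sources. Comparing the queries of a search with the boundary of a component follows Benjamini and Schramm (1996) and Krivelevich and Sudakov (2013). Lemma 4.2 is a standard exponential-moment bound, close to Lemma 2.5 of Christoph et al. (2026). Bounding the edges between two components by noting that they are counted twice is the idea of Aizenman et al. (1987), as simplified by Gandolfi et al. (1988). A related count appears in Lemma 2.5 of Diskin and Krivelevich (2022). Test vectors built from two sets are classical (Alon and Milman, 1985). What we have not found elsewhere is their combination in Lemma 4.3, which handles all component sizes in one step.

## 2 Preliminaries

Graphs are simple and undirected, on a public vertex set $V$ of size $n\ge2$. For disjoint $A,B\subseteq V$, let $E(A,B)$ be the set of edges of the contact graph $G=(V,E)$ between $A$ and $B$, and let $\partial A=E(A,V\setminus A)$.

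### 2.1 Independent Cascades Model

An epidemic starts from $s$ uniformly random sources, where $1\le s\le n$. They may be drawn with or without replacement. Each newly infected vertex has one chance to infect each susceptible neighbor, and succeeds independently with probability $p$. We write $f_s(G)$ for the expected number of vertices ever infected, so $1\le f_s(G)\le n$.

No edge is tried twice, so the coins can be tossed in advance (Kempe et al., 2003). Declare each edge *open* independently with probability $p$, and *closed* otherwise, and let $G(p)$ be the graph of open edges. The infected vertices are those whose component in $G(p)$ contains a source.

### 2.2 Differential Privacy Model

**Definition 2.1.** *An algorithm $M$ is $(\epsilon,\delta)$-edge differentially private if $\Pr[M(G)\in T]\le e^\epsilon\Pr[M(G')\in T]+\delta$ for every measurable set $T$ and all graphs $G,G'$ that differ in one edge. When $\delta=0$, we call it $\epsilon$-edge differentially private.*

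The *global sensitivity* of a real statistic is the largest change that one edge can cause in it. We write $\mathrm{Lap}(\sigma)$ for a variable $Z$ with density $e^{-|z|/\sigma}/(2\sigma)$. It satisfies $\mathbb E|Z|=\sigma$ and $\Pr[|Z|>\sigma\ln n]=1/n$.

**Lemma 2.2** (Dwork et al., 2006). *If $F$ has global sensitivity at most $\Delta$, then releasing $F(G)+\mathrm{Lap}(\Delta/\epsilon)$ is $\epsilon$-edge differentially private.*

### 2.3 Problem Definition

Given $G$ and public parameters $p$ and $s$, we want to estimate $f_s(G)$ privately. We use the accuracy notion and the graph class of Li et al.

**Definition 2.3.** *A number $\hat f$ is a $(1+\eta,\beta)$-approximation if $f_s(G)\le\hat f\le(1+\eta)f_s(G)+\beta$.*

**Definition 2.4.** *Let $G$ be $d$-regular, with normalized adjacency eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$. It is an $(n,d,\lambda)$-spectral expander for $\lambda=\max\{|\lambda_2|,|\lambda_n|\}$.*

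Theorem 5.8 of Li et al. gives a $(1+\eta,\mathrm{polylog}(n)/\epsilon)$-approximation on such graphs with high probability. Its statement leaves the conditions on $p$ and $\lambda$ implicit. They come from their Lemma 5.7, which its proof invokes: for a small constant $\alpha>0$,

$$p\ge\frac{1+\alpha}{d}\qquad\text{and}\qquad\lambda\le\alpha^4. \tag{1}$$

That lemma calls the bound on $\lambda$ both $\beta$ and $\delta$; its source, Theorem 1 of Diskin and Krivelevich (2022), confirms this reading. Section 5 shows that the conditions cannot simply be dropped.

We will use only the second smallest eigenvalue of the Laplacian,

$$\mu(G)=\min\Big\{\frac{\sum_{uv\in E}(z_u-z_v)^2}{\|z\|^2}\;:\;z\in\mathbb R^V\setminus\{0\},\ \sum_v z_v=0\Big\}.$$

An $(n,d,\lambda)$-spectral expander has $\mu(G)=d(1-\lambda_2)\ge d(1-\lambda)$.

## 3 Analysis of Global Sensitivity

In this section, we define our statistic and bound its sensitivity on all graphs.

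Let $q(x)$ be the probability that a given set of $x$ vertices contains a source. It equals $1-(1-x/n)^s$ with replacement and $1-\binom{n-x}{s}/\binom ns$ without. Put $w(x)=x\,q(x)$, and define the *value* of a partition of $V$ as the sum of $w(|B|)$ over its blocks $B$. This is the expected total size of the blocks that contain a source, so it lies in $[0,n]$. By Section 2.1, $f_s(G)$ is the expected value of the partition of $G(p)$ into components.

Fix an integer $k\ge1$. A component is *large* if it has more than $k$ vertices, and *small* otherwise. Given a graph $H$, make each small component a block, and put all remaining vertices into one possibly empty block, the *pool*. Let $g(H)$ be the value of this partition. Pooling has no effect unless there are at least two large components, so

$$\big|\mathbb E\,g(G(p))-f_s(G)\big|\le n\cdot\Pr[G(p)\text{ has at least two large components}]. \tag{2}$$

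**Lemma 3.1.** *The global sensitivity of $g$ is at most $4k$.*

*Proof.* For $0\le x<n$, the difference $q(x+1)-q(x)$ is the probability that a given vertex is the only source in a given set of $x+1$ vertices containing it. By symmetry this is at most $1/(x+1)$. Hence

$$w(x+1)-w(x)=q(x+1)+x\big(q(x+1)-q(x)\big)\in[0,2].$$

Moving one vertex between blocks adds one such increment and subtracts another, so it changes the value by at most $2$.

Now add an edge to $H$. If its ends lie in the same block, the partition is unchanged. Otherwise, either one small component joins another, or one or two small components join the pool. In each case at most $2k$ vertices move. □

## 4 Polynomial-time Algorithm

In this section, we state the algorithm, check its privacy, and then bound the right side of (2).

### 4.1 The Pooled Estimator

The algorithm $M_k$ is as follows. We make no attempt to optimize constants or the number of samples.

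1. Draw $N=n^5$ independent copies $H_1,\dots,H_N$ of $G(p)$.
2. Return $\frac1N\sum_{i=1}^N g(H_i)+\mathrm{Lap}(4k/\epsilon)$.

**Lemma 4.1.** *The algorithm $M_k$ runs in polynomial time and is $\epsilon$-edge differentially private.*

*Proof.* Evaluating $g$ only requires finding connected components. For privacy, generate $H_i$ as $G\cap R_i$, where $R_i$ contains each pair of vertices independently with probability $p$. For fixed $R_1,\dots,R_N$, changing one edge of $G$ changes each $H_i$ in at most one edge. By Lemmas 3.1 and 2.2, the inequality of Definition 2.1 then holds with $\delta=0$. The law of the $R_i$ does not depend on $G$, so averaging over them preserves the inequality. □

### 4.2 Utility Guarantees

A *query procedure* examines edges of $G$ one at a time and learns whether each is open. It never queries an edge twice, and it decides from the earlier answers what to query next and when to stop. If it finds many open edges, they should make up about a $p$ fraction of its queries.

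**Lemma 4.2.** *Let $Y$ be the number of queries made by a query procedure, and let $X$ be the number of open edges it finds. For $0<a\le1$,*

$$\Pr\big[X\ge k\text{ and }|X-pY|\ge aX\big]\le2e^{-a^2k/4}.$$

*Proof.* Fix $t$ with $|t|\le1/2$. Starting from $1$, multiply by $(1+t)e^{-tp}$ at each open answer and by $e^{-tp}$ at each closed answer. Given the past, each factor has mean $(1+tp)e^{-tp}\le1$. There are at most $|E|$ factors, so the final product has mean at most $1$. Since $\ln(1+t)\ge t-t^2$,

$$\mathbb E\,e^{t(X-pY)-t^2X}\le\mathbb E\big[(1+t)^Xe^{-tpY}\big]\le1.$$

On the event in the statement, the exponent on the left is at least $a^2k/4$ for one of $t=\pm a/2$. Apply Markov's inequality for both values of $t$. □

The next lemma is the only place where expansion is used.

**Lemma 4.3.** *Let $0<\alpha\le1$, and let $G$ be any graph with $p\,\mu(G)\ge1+\alpha$. The probability that $G(p)$ has at least two large components is at most $2n^2e^{-\alpha^2k/100}$.*

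*Proof.* Fix an order on $E$. The *search from $u$* starts with $S=\{u\}$. While $\partial S$ contains an edge that this search has not examined, it examines the first such edge, and adds its outer end to $S$ if the edge is open. It finishes with $S$ equal to the component of $u$. Let $Q_u$ be the set of edges it examined. Then $Q_u$ contains $\partial S$, every edge of $Q_u$ has an end in $S$, and exactly $|S|-1$ edges of $Q_u$ are open.

The *joint search* from two vertices $u,v$ runs their two searches in turn, reusing any answer it already knows. It is a query procedure, and the set of edges it queries is $Q_u\cup Q_v$.

Apply Lemma 4.2 with $a=\alpha/5$ to all $n+\binom n2\le n^2$ searches and joint searches. Except with probability $2n^2e^{-\alpha^2k/100}$, each of them that has $X\ge k$ satisfies

$$(1-a)X<pY<(1+a)X. \tag{3}$$

Suppose this holds and that $A\ne B$ are large components. Pick $u\in A$ and $v\in B$. The searches from $u$ and from $v$ give

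$$p|\partial A|<(1+a)|A|,\qquad p|\partial B|<(1+a)|B|. \tag{4}$$

The edges examined by both searches are exactly those of $E(A,B)$, and these are all closed. So the joint search finds $|A|+|B|-2$ open edges, the same total as the two separate searches. Applying (3) to all three gives

$$p|E(A,B)|=p|Q_u|+p|Q_v|-p|Q_u\cup Q_v|<2a(|A|+|B|). \tag{5}$$

Let $z$ equal $1/|A|$ on $A$, $-1/|B|$ on $B$, and $0$ elsewhere. Its entries sum to zero, and $\|z\|^2=1/|A|+1/|B|$. By (4) and (5),

$$
\begin{aligned}
p\sum_{xy\in E}(z_x-z_y)^2&=\frac{p|\partial A|}{|A|^2}+\frac{p|\partial B|}{|B|^2}+\frac{2p|E(A,B)|}{|A||B|}\\
&<(1+a)\|z\|^2+4a\|z\|^2=(1+\alpha)\|z\|^2.
\end{aligned}
$$

This contradicts $p\,\mu(G)\ge1+\alpha$. □

We can now add up the errors.

**Theorem 4.4.** *Let $0<\alpha\le1$, $\epsilon>0$ and $k\ge500\alpha^{-2}\ln n$. If $p\,\mu(G)\ge1+\alpha$, then $\mathbb E|M_k(G)-f_s(G)|\le4k/\epsilon+2/n$. Moreover, with probability at least $1-2/n$,*

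$$|M_k(G)-f_s(G)|\le b:=\frac{4k\ln n}{\epsilon}+\frac2n.$$

*Proof.* By (2) and Lemma 4.3, $\mathbb E\,g(G(p))$ is within $2n^{-2}\le1/n$ of $f_s(G)$. The sample average has variance at most $n^2/N=n^{-3}$. Its distance from $\mathbb E\,g(G(p))$ therefore has mean at most $1/n$, and by Chebyshev's inequality exceeds $1/n$ with probability at most $1/n$. The absolute value of the noise has mean $4k/\epsilon$, and exceeds $4k\ln(n)/\epsilon$ with probability $1/n$. The triangle inequality gives both claims. □

**Corollary 4.5** (Theorem 5.8 of Li et al., 2024, with $\delta=0$). *For every $\epsilon>0$, there is a polynomial-time $\epsilon$-edge differentially private algorithm with the following guarantee. Fix $0<\alpha\le1/2$ and $\eta>0$, and let $n$ be large enough in terms of $\alpha$ and $\eta$. For every $s$ and every $(n,d,\lambda)$-spectral expander satisfying (1), the output is a $(1+\eta,O(\log^3(n)/\epsilon))$-approximation with probability at least $1-2/n$.*

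*Proof.* Take $k=\lceil\ln^2n\rceil$ and return $\hat f=M_k(G)+b$. The shift $b$ does not depend on the edges, so Lemma 4.1 gives the privacy and the running time. By (1),

$$p\,\mu(G)\ge(1+\alpha)(1-\alpha^4)\ge1+\alpha/2.$$

For large $n$, Theorem 4.4 applies with $\alpha/2$ in place of $\alpha$. With probability at least $1-2/n$, it gives

$$f_s(G)\le\hat f\le f_s(G)+\frac4n+\frac{8k\ln n}{\epsilon}.$$

Finally, $4/n\le\eta\le\eta f_s(G)$ for large $n$. □

This algorithm does not need to know $\alpha$, $\eta$, $d$ or $\lambda$. If $\alpha$ is known, taking $k=\lceil2000\alpha^{-2}\ln n\rceil$ saves a factor of $\log n$.

### 4.3 Other Graphs and Transmission Probabilities

The proof of the main result is complete. We note that Theorem 4.4 also holds when $p\,\mu(G)\ge1+\alpha$ is replaced by either of the following conditions.

*Edge expansion.* Suppose $p|\partial S|\ge(1+\alpha)|S|$ whenever $|S|\le n/2$. One of any two components has at most $n/2$ vertices, so (4) is already a contradiction. Li et al. ask whether edge expansion suffices in irregular graphs. This answers their question for $p\ge(1+\alpha)/h$, where $h$ is the edge expansion constant.

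*Subcritical epidemics.* Suppose all degrees are at most $d$ and $p\le(1-\alpha)/d$. A large component $A$ containing $u$ would have $p|Q_u|\le(1-\alpha)|A|$. But $|A|>k\ge1/a$, so (3) gives $p|Q_u|>(1-a)^2|A|>(1-\alpha)|A|$. Thus (3) excludes large components altogether.

## 5 Lower Bounds

Definition 2.4 admits every regular graph. The following standard group-privacy argument shows why the theorem has to be read with a condition such as (1).

**Proposition 5.1.** *Fix $\epsilon>0$ and $0<\eta<1$, and let $\delta=o(1)$ and $p=s=1$. No $(\epsilon,\delta)$-edge differentially private algorithm returns a $(1+\eta,o(n))$-approximation with probability $1-o(1)$ on all regular graphs.*

*Proof.* For even $n\ge6$, let $G$ be an $n$-cycle. Deleting two edges and adding two turns it into a union $G'$ of two $n/2$-cycles. We have $f_1(G)=n$ and $f_1(G')=n/2$. An accurate algorithm $M$ would satisfy $\Pr[M(G)<n]=o(1)$ and $\Pr[M(G')<n]=1-o(1)$. Four applications of Definition 2.1 give

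$$\Pr[M(G')<n]\le e^{4\epsilon}\Pr[M(G)<n]+4e^{3\epsilon}\delta=o(1),$$

a contradiction. □

## 6 Conclusion

Once large components are pooled, the Laplace mechanism suffices to estimate outbreak size privately, and three edge counts show that pooling is harmless on expanders. This proves the main theorem of Li et al. (2024) with pure privacy and under a weaker spectral condition. On an $(n,d,\lambda)$-spectral expander, our results cover every $p$ outside the interval from $(1-\alpha)/d$ to $(1+\alpha)/(d(1-\lambda))$, for any fixed $\alpha\in(0,1]$. We make no accuracy claim inside that interval, where several large components can coexist. It would be interesting to determine what accuracy is possible there.

## References

M. Aizenman, H. Kesten, and C. M. Newman. Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. *Communications in Mathematical Physics*, 111:505–531, 1987.

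Y. Alimohammadi, C. Borgs, and A. Saberi. Algorithms using local graph features to predict epidemics, 2021. arXiv:2110.08961.

N. Alon and V. D. Milman. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. *Journal of Combinatorial Theory, Series B*, 38:73–88, 1985.

N. Alon, I. Benjamini, and A. Stacey. Percolation on finite graphs and isoperimetric inequalities. *Annals of Probability*, 32:1727–1745, 2004.

I. Benjamini and O. Schramm. Percolation beyond $\mathbb Z^d$, many questions and a few answers. *Electronic Communications in Probability*, 1:71–82, 1996.

J. Blocki, A. Blum, A. Datta, and O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. In *ITCS*, pages 87–96, 2013.

M. Christoph, P. Morawski, and Y. Wigderson. The critical probability for percolation on finite graphs, 2026. arXiv:2608.19145.

S. Diskin and M. Krivelevich. Expansion in supercritical random subgraphs of expanders and its consequences, 2022. arXiv:2205.04852.

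S. Diskin and M. Krivelevich. Components, large and small, are as they should be, I and II, 2024. arXiv:2408.04597 and arXiv:2408.04599.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, pages 265–284, 2006.

A. Frieze, M. Krivelevich, and R. Martin. The emergence of a giant component in random subgraphs of pseudo-random graphs. *Random Structures & Algorithms*, 24:42–50, 2004.

A. Gandolfi, G. Grimmett, and L. Russo. On the uniqueness of the infinite cluster in the percolation model. *Communications in Mathematical Physics*, 114:549–552, 1988.

M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1:237–267, 1976.

S. Hod, D. Nayak, J. R. Gantenberg, I. Kalemaj, T. A. Trikalinos, and A. Smith. Differentially private modeling of disease transmission within human contact networks, 2026. arXiv:2604.07493.

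S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. In *TCC*, pages 457–476, 2013.

D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, pages 137–146, 2003.

M. Krivelevich and B. Sudakov. The phase transition in random graphs: a simple proof. *Random Structures & Algorithms*, 43:131–138, 2013.

M. Krivelevich, E. Lubetzky, and B. Sudakov. Asymptotics in percolation on high-girth expanders. *Random Structures & Algorithms*, 56:927–947, 2020.

G. Z. Li, D. Nguyen, and A. Vullikanti. Computing epidemic metrics with edge differential privacy. In *AISTATS*, PMLR 238:4303–4311, 2024.

D. Nguyen, A. Srinivasan, R. Valieva, A. Vullikanti, and J. Wu. Controlling the spread of epidemics on networks with differential privacy. In *NeurIPS*, 2025.
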